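# Exact Separation Radii and the Least Favourable Null for Supersmooth Testing on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test a fixed continuous positive density on the sphere against analytic alternatives of exponent $r$. The $N$ observed directions are perturbed by random rotations with a known supersmooth law of exponent $s$. We determine the order of the minimax $L^2$ separation radius, and its exact constant when the Fourier matrices of the noise are not too ill-conditioned. As a consequence, the rates of Kim, Koo and Pham Ngoc for the uniform null can be improved by more than every power of $\log N$ if and only if $\min(r,s)>1$.

For isotropic noise with $s\ne1$, testing a given null with $N$ observations is asymptotically as hard as testing uniformity with $N/\kappa$ observations. If $s<1$, then $\kappa$ is the $L^2$ norm of the observed density, and uniformity is the easiest null. If $s>1$, as for Gaussian noise, $\kappa$ is the quadratic mean of the geometric means of that density along great circles. Busemann's intersection inequality then shows that uniformity is the hardest null. For $s=1<r$ we obtain an interpolating constant, valid for most sample sizes.

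*Keywords:* spherical deconvolution, minimax hypothesis testing, exact constants, supersmooth error, analytic classes, Busemann's inequality.

*MSC 2020.* Primary 62G10, secondary 62H11.

## 1 Introduction

This paper concerns goodness-of-fit testing for a density $f$ on the unit sphere $\mathbb S^2$ from the observations

$$Y_i=W_iX_i,\qquad i=1,\dots,N. \tag{1}$$

The directions $X_i$ have density $f$, the rotations $W_i\in\mathbb{SO}(3)$ have a known density $h$, and all are independent. The noise is supersmooth: its Fourier transform in degree $k$ decays like $\exp(-qk^s)$. The alternatives differ from the null density $f_0$ by a function whose coefficients decay like $\exp(-pk^r)$.

Lacour and Pham Ngoc (2014) studied uniformity testing in model (1) over Sobolev classes, motivated by the arrival directions of cosmic rays. Kim, Koo and Pham Ngoc (2016), cited below as KKP, turned to analytic classes. For $s<r/2$, $s=r$ and $r<s/2$ they state upper and lower rates that agree up to powers of $\log N$. We ask how far these results can be improved, and how they change when uniformity is replaced by another model of the sky.

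The closest results elsewhere concern Gaussian models. Exact constants over ellipsoids go back to Ermakov (1990); see also Ingster and Suslina (2003), Comminges and Dalalyan (2013) and, for heteroscedastic noise, Ermakov (2004). Laurent et al. (2012) and Ingster et al. (2012) treat diagonal inverse problems. For severely ill-posed problems over analytic classes, Ingster et al. obtain rates but no Gaussian asymptotics, because a few coordinates dominate. They also discovered the piecewise behaviour of extremely ill-posed problems that underlies our Theorem 2. For circular deconvolution, Schluttenhofer and Johannes (2020a,b) give minimax rates for the uniform null and upper bounds for general nulls.

We first give matching lower and upper bounds for all $r,s>0$, which show where the rates of KKP can be beaten and by how much. Our main results then describe the role of the null under isotropic noise. Put $g=h*f_0$, with densities taken relative to the uniform law. When $g$ is not constant, the Fisher information does not commute with the convolution, so the diagonal theory does not apply.

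Quadratic statistics classically have a standard deviation proportional to $\|g\|_2\ge1$ (Hall, 1984). This suggests that uniformity is the easiest null, and we confirm it for $s<1$. For $s>1$ the conclusion is reversed. The correct constant is

$$\kappa=\Big(\int \exp(2\mathcal R\log g)\Big)^{1/2}\le1,$$

where $\mathcal R$ is the average along a great circle and the integral runs over all great circles. It can be arbitrarily small.

Section 2 fixes notation and states the results we quote. Section 3 presents the assumptions and the test. Section 4 contains the theorems and Section 5 an example. The theorems are proved in Section 6, using lemmas from the Appendix.

## 2 Some preliminaries

The invariant measures on $\mathbb S^2$, $\mathbb{SO}(3)$ and the unit circle $\mathbb T\subset\mathbb C$ have mass one, so the uniform density is $1$. Compared with KKP, this multiplies all radii by $\sqrt{4\pi}$. We write $\sim$ for a ratio tending to one, and $\asymp$ for a ratio bounded away from $0$ and $\infty$.

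Let $\mathcal E_k$ be the space of spherical harmonics of degree $k$, with dimension $d_k=2k+1$, real orthonormal basis $(\phi_{kl})_l$ and orthogonal projection $E_k$. Let $\Pi_K$ project onto $V_K=\mathcal E_1\oplus\dots\oplus\mathcal E_K$. For $u$ of mean zero, put $u_{\le K}=\Pi_Ku$ and $u_{>K}=u-u_{\le K}$. We identify a bounded function $\varphi$ with its multiplication operator. The addition formula $\sum_l\phi_{kl}^2=d_k$ gives the Hilbert–Schmidt norm

$$\|\varphi E_k\|_{\rm HS}^2=d_k\|\varphi\|_2^2. \tag{2}$$

The convolution $Hf(y)=h*f(y)=\int h(w)f(w^{-1}y)\,dw$ is a contraction of $L^2$ and of $L^\infty$. It acts on $\mathcal E_k$ by a matrix $\hat h_k$.

For $w\in\mathbb{SO}(3)$ with columns $w_1,w_2,w_3$, let

$$\varphi_w(\zeta)=\varphi(w_1\operatorname{Re}\zeta+w_2\operatorname{Im}\zeta),\qquad\zeta\in\mathbb T,$$

and let $\mathcal R\varphi(w)$ be the mean of $\varphi_w$. The Poisson operator $P_\omega$ multiplies $\zeta^j$ by $e^{-\omega|j|}$. Thus $P_0$ is the identity and $P_\infty$ is the mean. For continuous $g>0$ and $0\le\omega\le\infty$, define

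$$\kappa_\omega(g)^2=\int_{\mathbb{SO}(3)}\big\|P_\omega\exp(P_\omega\log g_w)\big\|_{L^2(\mathbb T)}^2\,dw. \tag{3}$$

In particular, $\kappa_0(g)=\|g\|_2$ and $\kappa_\infty(g)=\|\exp(\mathcal R\log g)\|_2$.

We use three published results.

**Busemann's intersection inequality** (Busemann, 1953; see Gardner, 2007, for non-convex sets). Applied to the star body with continuous radial function $\sqrt\varphi>0$, it reads

$$\int(\mathcal R\varphi)^3\,dw\le\Big(\int\varphi^{3/2}\Big)^2. \tag{4}$$

**Hypercontractivity on the circle** (Weissler, 1980). For $c>1$ and $0<\omega<\infty$,

$$\|P_\omega u\|_{c}\le\|u\|_{1+(c-1)e^{-2\omega}}. \tag{5}$$

**Hall's central limit theorem** (Hall, 1984, Theorem 1). Let $k_N$ be a symmetric degenerate kernel of i.i.d. variables, whose law may depend on $N$. Put $k_N^{(2)}(x,y)=\mathbb E\,k_N(Y_1,x)k_N(Y_1,y)$. If $\mathbb Ek_N^2\to1$ and $\mathbb E(k_N^{(2)})^2+N^{-1}\mathbb Ek_N^4\to0$, then $(\sqrt2N)^{-1}\sum_{i\ne j}k_N(Y_i,Y_j)$ is asymptotically standard normal.

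## 3 Testing a density on the sphere

### 3.1 Model and assumptions

#### 3.1.1 Statistical model and analytic alternatives

Fix a continuous density $f_0>0$ and constants $p,r,Q>0$. Throughout, $g=Hf_0$. Set

$$a_k=e^{-pk^r},\qquad\|\theta\|_{\mathcal A}^2=\sum_{k\ge1}a_k^{-2}\|E_k\theta\|_2^2 .$$

We test $f=f_0$ against the densities $f$ with $\|f-f_0\|_{\mathcal A}\le Q$ and $\|f-f_0\|_2\ge\varepsilon$. For $f_0=1$ this is the problem of KKP.

Let $R_N(\varepsilon)$ be the infimum, over all tests, of the first-kind error plus the maximal second-kind error. Fix $\eta\in(0,1)$ and define $z>0$ by $2\Phi(-z/2)=\eta$, where $\Phi$ is the standard normal distribution function. The separation radius is

$$\varepsilon_N(f_0)=\inf\{\varepsilon>0:R_N(\varepsilon)\le\eta\}.$$

#### 3.1.2 Noise assumptions

Let $\ell_k=q(k+b)^s$, where $q,s>0$ and $b\ge0$.

**Assumption 1.** *The matrices $\hat h_k$ are invertible, and there are $C,\nu_0,\nu_1$ such that for $k\ge1$,*

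$$\|\hat h_k^{-1}\|_{\rm op}\le Ck^{\nu_0}e^{\ell_k},\qquad\|\hat h_k\|_{\rm op}\le Ck^{-\nu_1}e^{-\ell_k}.$$

For $b=0$ this is the assumption of KKP. The explicit constants require a stronger, isotropic version.

**Assumption 2.** *We have $\hat h_k=\sigma_kI$ with $\sigma_k>0$ and $\sigma_k\sim c_0k^{-\nu}e^{-\ell_k}$, for some $c_0>0$ and $\nu\in\mathbb R$.*

Gaussian noise has $\sigma_k=e^{-qk(k+1)}$. It satisfies Assumption 2 with $s=2$ and $b=1/2$, which is why we allow the shift $b$.

### 3.2 Test procedure

Let $m$ be the least integer with $a_m\le1/N$, so that $m=O((\log N)^{1/r})$. Equip $V_m$ with the Fisher inner product $J(u,u')=\int uu'/g$, and write $J(u)=J(u,u)$. Consider the quadratic forms

$$L(u)=\|H^{-1}u\|_2^2,\qquad A(u)=\|H^{-1}u\|_{\mathcal A}^2,\qquad D_\lambda=L-\lambda A .$$

Fix a $J$-orthonormal basis $(u_j)$ of $V_m$ and identify forms with their matrices. For a form $D$ with positive part $D_+$, put $\beta(D)=\|D_+\|_{\rm HS}$. For $t>0$, define

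$$\rho_N(t)^2=\min_{\lambda\ge0}\Big\{\lambda Q^2+\frac{\sqrt2\,t}{N}\,\beta(D_\lambda)\Big\}. \tag{6}$$

This is a matrix version of the extremal problem of Ermakov and Ingster. Both $\rho_N(t)$ and $t/\rho_N(t)^2$ are nondecreasing in $t$.

Let $\lambda_N$ be a minimiser, and put

$$B=(D_{\lambda_N})_+,\qquad S=B/\|B\|_{\rm HS},\qquad\delta_N=\|S\|_{\rm op}.$$

By Lemma 1, $B\neq0$ for large $N$. With the score vector $\psi=(u_j/g)_j$, our test rejects when

$$T:=\frac1{\sqrt2N}\sum_{i\ne j}\langle S\psi(Y_i),\psi(Y_j)\rangle>\frac t2. \tag{7}$$

Unlike the test of KKP, it uses $(p,r,Q)$. We do not study adaptation, but our lower bounds apply to all tests.

## 4 Asymptotic results for analytic classes

### 4.1 Lower and upper bounds for general noise

**Theorem 1.** *Under Assumption 1, $\varepsilon_N(f_0)\asymp\rho_N(z)$. If moreover $\nu_0-\nu_1<1/4$, then*

$$\varepsilon_N(f_0)\sim\rho_N(z),$$

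*and the test (7) with $t=z$ has risk at most $\eta+o(1)$ at separation $\rho_N(z)$.*

Let $\Xi(x)=px^r+q(x+b)^s$, and for large $N$ define

$$\Xi(x_N)=\tfrac12\log N,\qquad K_N=\lfloor x_N\rfloor,\qquad\bar\varepsilon_N=e^{-px_N^r}.$$

For $b=0$, each rate stated by KKP equals $\bar\varepsilon_N$ up to a power of $\log N$. For $0<\delta<1/2$, put

$$\mathcal N_\delta=\{N:\delta\le x_N-K_N\le1-\delta\}.$$

This set has logarithmic density $1-2\delta$.

**Theorem 2.** *Suppose Assumption 1 holds. If $\min(r,s)\le1$, then $\log(\bar\varepsilon_N/\varepsilon_N(f_0))=O(\log\log N)$. If $\min(r,s)>1$, then*

$$\limsup_{N\to\infty}\frac{\log(\bar\varepsilon_N/\varepsilon_N(f_0))}{x_N^{\min(r,s)-1}}=\begin{cases}qs,&s<r,\\ pqr/(p+q),&s=r,\\ pr,&s>r,\end{cases}$$

*and the lower limit of the same ratio along each $\mathcal N_\delta$ is positive.*

**Remark 1.** Since $x_N\asymp(\log N)^{1/\max(r,s)}$, the gain for $\min(r,s)>1$ exceeds every power of $\log N$. Theorems 1–3 of KKP are therefore not correct as stated in this range. Their proofs use a harmonic of degree $\lfloor\cdot\rfloor^{1/r}$ or $\lfloor\cdot\rfloor^{1/s}$, which need not be an integer. The range is not empty: for small $c$, the matrices $\hat h_k=ce^{-qk^s}I$, $k\ge1$, define a density, and it meets their hypotheses when $s>2$ or $s=r$.

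### 4.2 The exact constant for isotropic noise

Under Assumption 2, $\sigma_{k+1}/\sigma_k\to e^{-\omega}$, where $\omega=0$, $q$ or $\infty$ according as $s<1$, $s=1$ or $s>1$. Put $\kappa=\kappa_\omega(g)$ and

$$v_K^2=\sum_{k=1}^Kd_k\sigma_k^{-4},\qquad v(\lambda)^2=\sum_{k\ge1}d_k\sigma_k^{-4}(1-\lambda a_k^{-2})_+^2,$$

$$\Psi(n)=\min_{\lambda>0}\Big\{\lambda Q^2+\frac{\sqrt2\,z}{n}v(\lambda)\Big\}.$$

The function $\Psi$ does not depend on $f_0$, and $\kappa=1$ for the uniform null.

**Theorem 3.** *Suppose Assumption 2 holds with $s\ne1$. Then, for all $p,r,Q>0$,*

$$\varepsilon_N(f_0)^2\sim\Psi(N/\kappa).$$

In the variance dominated case the formula simplifies and extends to $s=1$.

**Theorem 4.** *Suppose Assumption 2 holds and $r>s$. Let $N\to\infty$, within a fixed $\mathcal N_\delta$ if $s\ge1$. Then*

$$\varepsilon_N(f_0)^2\sim\frac{\sqrt2\,z\,\kappa\,v_{K_N}}{N},\qquad\text{so that}\qquad\frac{\varepsilon_N(f_0)^2}{\varepsilon_N(1)^2}\to\kappa .$$

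The geometric mean has a simple interpretation. When $s>1$, a single degree $K$ carries the test. An alternative can alter the lower degrees of $g$ at negligible cost, but it can hardly alter the higher ones. The empirical coefficients of higher degree are thus almost pure noise, and they can be used to predict the noise in degree $K$. What remains is a one-step prediction error, given on each great circle by the Szegő–Kolmogorov formula.

### 4.3 The least favourable null

**Theorem 5.** *Suppose Assumption 2 holds and $f_0$ is not uniform.*

*(i) If $s>1$, then $\kappa<1$, and $\limsup\varepsilon_N(f_0)/\varepsilon_N(1)\le1$ for all $p,r,Q$.*

*(ii) If $s<1$, then $\kappa>1$, and $\liminf\varepsilon_N(f_0)/\varepsilon_N(1)\ge1$ for all $p,r,Q$.*

*(iii) Let $s=1$ and $\alpha=e^{-2q}+e^{-4q}$. If $\alpha<2/3$, then $\kappa<1$. If $\alpha>1$, then $\kappa>1$ for some $f_0$.*

The two conditions in (iii) hold for $q\ge0.40$ and $q\le0.24$ respectively. We do not settle the range $2/3\le\alpha\le1$. For $s=1\ge r$, we give the exact constant only in the variational form of Theorem 1.

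## 5 Illustration

Take Gaussian noise and the von Mises–Fisher null $f_0(x)=(c/\sinh c)\,e^{cx_3}$. As $q\to0$, $g$ tends uniformly to $f_0$. Since $x_3$ has mean zero on every great circle,

$$\kappa\to\frac c{\sinh c},\qquad\text{whereas}\qquad\|g\|_2\to\sqrt{c\coth c}.$$

| $c$ | 1 | 3 | 10 |
|---|---|---|---|
| limit of $\kappa$ | 0.85 | 0.30 | 0.00091 |
| limit of $\Vert g\Vert_2$ | 1.15 | 1.74 | 3.16 |

Fix $c=10$ and a small $q$. As $N\to\infty$, this null is tested as accurately with $N$ observations as uniformity is with about $1100N$. Taking $c$ larger and $q$ smaller makes the factor arbitrarily large.

The statistic $U_K$ of KKP shows no such reduction in variance. Once centred at the null, its null variance is $2/(N(N-1))$ times the squared Hilbert–Schmidt norm of the covariance of $(\sigma_k^{-1}\phi_{kl}(Y))_{k\le K,\,l}$. The block of degree $K$ has trace $\sigma_K^{-2}(d_K-\|E_Kg\|_2^2)$. For $s>1$, the standard deviation of $U_K$ is therefore at least $(1-o(1))\sqrt2v_K/N$, whatever the null. The optimal scale in Theorem 4 is $\kappa$ times this.

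## 6 Proofs

Constants $c,C>0$ may change from line to line and do not depend on $N$.

### Proof of Theorem 1

Fix $t>0$.

*Upper bound.* Let $f=f_0+\theta$ be an alternative with $\|\theta\|_2\ge\rho_N(t)$. Write $\mathbb E_f\psi=\xi'+\xi''$, where $\xi'$ is the coordinate vector of $H\theta_{\le m}$. Since $\|\theta_{>m}\|_2\le Q/N$, Bessel's inequality gives $|\xi''|\le C/N$. Since $B\succeq D_{\lambda_N}$,

$$\|B\|_{\rm HS}\langle S\xi',\xi'\rangle\ge\|\theta\|_2^2-\lambda_NQ^2-\frac{Q^2}{N^2}\ge\frac{\sqrt2\,t}N\|B\|_{\rm HS}-\frac{Q^2}{N^2}. \tag{8}$$

As $\sqrt N|S^{1/2}\xi''|\to0$, Lemmas 1 and 2 give $\mu:=\mathbb E_fT\ge t-o(1)$, uniformly in $f$. By Lemma 2 and Chebyshev's inequality, the risk is eventually at most $C/t$ for $t\ge1$, with $C$ independent of $t$. Hence $\varepsilon_N(f_0)\le C\rho_N(z)$.

Now let $\nu_0-\nu_1<1/4$, so that $\delta_N\to0$. The first-kind error tends to $\Phi(-t/2)$ by Lemma 2. Along any sequence of alternatives, pass to a subsequence on which $\mu\to\mu_\infty\in[t,\infty]$. If $\mu_\infty=\infty$, the second-kind error tends to zero by Chebyshev's inequality. Otherwise, the first inequality in (8) gives $\|\theta\|_2=O(\rho_N(t))\to0$, and by Lemma 2 this error tends to $\Phi(t/2-\mu_\infty)$. So the risk at separation $\rho_N(t)$ is at most $2\Phi(-t/2)+o(1)$.

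*The prior.* The map $X\mapsto\operatorname{tr}X_+^2$ has gradient $2X_+$. Put $\Gamma=\sqrt2\,tS/N$. The first-order condition in (6) gives

$$\operatorname{tr}(A\Gamma)\le Q^2,\qquad\lambda_N\operatorname{tr}(A\Gamma)=\lambda_NQ^2 .$$

Choose an orthogonal $O$ such that $O^\top\Gamma^{1/2}A\Gamma^{1/2}O$ is diagonal. With a vector $\epsilon$ of independent uniform signs, set

$$\xi=\Gamma^{1/2}O\epsilon,\qquad\theta=H^{-1}\sum_j\xi_ju_j,\qquad Z=|SO\epsilon|^2 .$$

Then $\|\theta\|_{\mathcal A}^2=\operatorname{tr}(A\Gamma)\le Q^2$ for every $\epsilon$. The vector $\xi$ lies in the range of $B$, where $D_{\lambda_N}$ and $B$ agree. Therefore

$$\|\theta\|_2^2=\lambda_NQ^2+\frac{\sqrt2\,t}N\|B\|_{\rm HS}\,Z, \tag{9}$$

which lies between $\min(1,Z)\rho_N(t)^2$ and $\max(1,Z)\rho_N(t)^2$. Moreover,

$$\mathbb EZ=1,\qquad\operatorname{Var}Z\le2\operatorname{tr}S^4\le2\delta_N^2\le2 .$$

Let $\pi$ be the law of $\theta$ given an event $\Omega\subset\{Z\le24\}$ that depends only on $Z$. This law is symmetric. By (9) and (12), $f_0+\theta$ is a density throughout its support when $N$ is large.

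Let $\Lambda$ be the likelihood ratio of the mixture to the null, and let $\tilde\xi$ be an independent copy of $\xi$. For two observation densities $g_1,g_2$ in the mixture, $\int g_1g_2/g=1+\langle\xi,\tilde\xi\rangle\ge0$. By symmetry,

$$\mathbb E_{f_0}\Lambda^2\le\mathbb E_{\pi\otimes\pi}\cosh(N\langle\xi,\tilde\xi\rangle)\le1+\mathbb P(\Omega)^{-2}\big(\mathbb E\,e^{N\langle\xi,\tilde\xi\rangle}-1\big),$$

where the last expectation is unconditional. Since $\cosh y\le e^{y^2/2}$, that expectation can only increase when the two sign vectors are replaced in turn by standard Gaussian vectors. Hence, if $2t^2\delta_N^2<1$,

$$\mathbb E_{f_0}\Lambda^2\le1+\mathbb P(\Omega)^{-2}\big(\det(I-2t^2S^2)^{-1/2}-1\big). \tag{10}$$

*Lower bound in order.* Take $\Omega=\{1/2\le Z\le24\}$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\Omega)\ge1/12-1/24$. For $2t^2<1$, the determinant in (10) is at least $1-2t^2$. Thus, for a small fixed $t$,

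$$R_N\big(\rho_N(t)/\sqrt2\big)\ge1-\tfrac12(\mathbb E_{f_0}\Lambda^2-1)^{1/2}>\eta .$$

This gives $\varepsilon_N(f_0)\ge c\rho_N(z)$.

*Exact lower bound.* Suppose $\delta_N\to0$, let $t$ be arbitrary, and take $\Omega=\{|Z-1|\le\delta_N^{1/2}\}$. Then $\mathbb P(\Omega)\to1$, and (10) gives $\limsup\mathbb E_{f_0}\Lambda^2\le e^{t^2}$. On the support of $\pi$, $\mathbb E_fT=(1-1/N)tZ\to t$ uniformly. By Lemma 2, $T$ tends in law to $N(t,1)$ under the mixture and to $N(0,1)$ under the null.

We conclude by matching second moments, as in Janson (1995). Let $G$ be standard normal, $l(x)=e^{tx-t^2/2}$ and $l_M=\min(l,M)$ for $M\ge1$. Then

$$\limsup\mathbb E_{f_0}(\Lambda-l_M(T))^2\le e^{t^2}-2\mathbb E\,l_M(G+t)+\mathbb E\,l_M(G)^2=\mathbb E(l(G)-l_M(G))^2 .$$

The right side vanishes as $M\to\infty$. So the Bayes risk $\mathbb E_{f_0}\min(1,\Lambda)$ tends to $\mathbb E\min(1,l(G))=2\Phi(-t/2)$.

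By (9) and the upper bound, for $t<z<t'$ we have, eventually,

$$(1-o(1))\rho_N(t)\le\varepsilon_N(f_0)\le\rho_N(t').$$

Let $t,t'\to z$ and use the monotonicity noted after (6). ∎

### Proof of Theorem 2

Write $x=x_N$ and $K=K_N$. We use the eigenvalues described in Lemma 1. The choice $\lambda=a_{K+1}^2$ gives

$$\rho_N(z)^2\le Q^2a_{K+1}^2+K^Ce^{2\ell_K}/N .$$

Conversely, let $k\in\{K,K+1\}$, so that $k\le m$. For each $\lambda$, either $\lambda\ge a_k^2/2$ or $\beta(D_\lambda)\ge K^{-C}e^{2\ell_k}$. Hence

$$\rho_N(z)^2\ge K^{-C}\min(a_k^2,e^{2\ell_k}/N).$$

This minimum is its second term for $k=K$ and its first for $k=K+1$. By Theorem 1 and the definition of $x$,

$$\log\frac{\bar\varepsilon_N}{\varepsilon_N(f_0)}=\min\big\{p((K+1)^r-x^r),\ q((x+b)^s-(K+b)^s)\big\}+O(\log\log N).$$

With $y=x-K$, the minimum equals

$$(1+o(1))\min\{pr(1-y)x^{r-1},\,qsy\,x^{s-1}\}.$$

Since $x_N\to\infty$ and $x_{N+1}-x_N\to0$, every point of $[0,1]$ is a limit point of $y$. All the assertions follow. ∎

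### Proof of Theorem 3

The minimisers in $\rho_N(z)^2$ and $\Psi(N/\kappa)$ tend to zero, and both minima are at least $c/N$. Both $\beta(D_\lambda)$ and $v(\lambda)$ are nonincreasing in $\lambda$. Adding $N^{-2}$ to a minimiser therefore costs at most $Q^2N^{-2}$, which is negligible, and ensures $\lambda\ge a_m^2$.

Fix $\gamma>0$. Evaluate each objective at $1+\gamma$ times the modified minimiser of the other. Lemma 5 gives

$$\rho_N(z)^2\le(1+\gamma+o(1))\Psi(N/\kappa),\qquad\Psi(N/\kappa)\le(1+\gamma+o(1))\rho_N(z)^2 .$$

Let $\gamma\to0$ and apply Theorem 1 with $\nu_0=\nu_1=\nu$. ∎

### Proof of Theorem 4

Write $K=K_N$. As $k\to\infty$,

$$\log\frac{v_k}{Na_k^2}=2\big(\Xi(k)-\Xi(x_N)\big)+O(\log k). \tag{11}$$

*Suppose $s\ge1$.* Then $r>1$ and $\log(v_{K+1}/v_K)=o(K^{r-1})$. Along $\mathcal N_\delta$, (11) gives

$$a_{K+1}^2=o(v_K/N),\qquad v_K/N=o(a_K^2).$$

Choose $\lambda=o(v_K/N)$ with $\lambda/a_{K+1}^2\to\infty$. Since

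$$D_\lambda(u)\le L(u_{\le K})-(\lambda a_{K+1}^{-2}-1)L(u_{>K}),$$

Lemmas 3 and 4 give $\rho_N(z)^2\le(\kappa+o(1))\sqrt2zv_K/N$. It follows that $\lambda_N=o(a_K^2)$, so $D_{\lambda_N}\ge(1-o(1))L$ on $V_K$. Lemma 3 gives the matching lower bound, and Theorem 1 concludes.

*Suppose $s<1$.* Choose $s<r'<\min(r,1)$ and let $j=\lceil K^{1-r'}\rceil$. The terms $d_k\sigma_k^{-4}$ with $|k-K|\le K^{1-s}$ are all of the same order, and $j=o(K^{1-s})$. Hence $v_{K\pm j}\sim v_K$. By (11),

$$a_{K+j}^2=o(v_K/N),\qquad v_K/N=o(a_{K-j}^2).$$

The choice $\lambda=a_{K+j}^2$ gives $\Psi(N/\kappa)\le(\kappa+o(1))\sqrt2zv_K/N$. The minimiser is therefore $o(a_{K-j}^2)$, and there $v(\lambda)\ge(1-o(1))v_{K-j}$. Theorem 3 concludes. ∎

### Proof of Theorem 5

Since $H$ is injective, $g$ is not constant. The ratio $\Psi(N/\kappa)/\Psi(N)$ lies between $1$ and $\kappa$. By Theorem 3, it suffices to compare $\kappa$ with $1$. For $s<1$, we have $\kappa=\|g\|_2>\|g\|_1=1$, which proves (ii).

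Let $0<\omega<\infty$, $\varrho=e^{-\omega}$, $c=1+\varrho^2$ and $\alpha=c\varrho^2$. Apply (5), then Jensen's inequality, then (5) again. For every integer $n\ge1$,

$$\|P_\omega\exp(P_\omega\log g_w)\|_2\le\|\exp(P_\omega\log g_w)\|_c\le\|P_\omega(g_w^{1/n})\|_{nc}^n\le\|g_w\|_{\alpha+(1-\varrho^2)/n}.$$

So the left side is at most the power mean $\|g_w\|_\alpha$. This also holds for $\omega=\infty$, with $\alpha=0$ and $\|g_w\|_0$ the geometric mean.

If $\alpha<2/3$, then $\|g_w\|_\alpha\le\|g_w\|_{2/3}$, with strict inequality on the nonempty open set where $g_w$ is not constant. Inequality (4) with $\varphi=g^{2/3}$ gives

$$\kappa^2<\int\big(\mathcal R(g^{2/3})\big)^3\,dw\le\Big(\int g\Big)^2=1 .$$

This proves (i) and the first claim of (iii).

Finally, take $f_0=1+\gamma x_3$ with $\gamma$ small. Then $g_w=1+u$, where $u=O(\gamma)$ and $P_\omega u=\varrho u$. Uniformly in $w$,

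$$\exp(P_\omega\log g_w)=1+\varrho u+\tfrac12\big(\varrho^2u^2-P_\omega(u^2)\big)+O(\gamma^3).$$

Substituting in (3) gives

$$\kappa^2=1+(\varrho^4+\varrho^2-1)\,\sigma_1^2\gamma^2/3+O(\gamma^3),$$

which exceeds $1$ for small $\gamma$ when $\alpha>1$. ∎

## 7 Appendix

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) We have $\beta(D)=\max\{\operatorname{tr}(D\Gamma):\Gamma\succeq0,\ \|\Gamma\|_{\rm HS}\le1\}$. Hence $\beta$ is monotone, subadditive and positively homogeneous, and it does not increase on restriction to a subspace.*

*(b) The ordered positive eigenvalues of a form relative to $J$ lie between $\min g$ and $\max g$ times those relative to $\|\cdot\|_2^2$. The eigenvalues of $D_\lambda$ relative to $\|\cdot\|_2^2$ are $(1-\lambda a_k^{-2})\sigma_{kl}^{-2}$, $1\le k\le m$, where the $\sigma_{kl}$ are the singular values of $\hat h_k$.*

*(c) For fixed $t$, $\rho_N(t)\to0$, $\lambda_N\to0$ and $\|B\|_{\rm HS}\to\infty$. If $\nu_0-\nu_1<1/4$, then $\delta_N\to0$.*

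*Proof.* For (a), $\operatorname{tr}(D\Gamma)\le\operatorname{tr}(D_+\Gamma)\le\beta(D)$, and equality is attained at a multiple of $D_+$. Part (b) follows from the Courant–Fischer formula.

By (b), $\beta(D_\lambda)$ is bounded in $N$ for each fixed $\lambda>0$. Thus $\rho_N(t)\to0$, and so $\lambda_N\to0$. Since $\|\hat h_k\|_{\rm op}\to0$, the largest of the numbers $(1-\lambda_Na_k^{-2})\sigma_{kl}^{-2}$ tends to infinity. So does the degree $k$ at which it is attained. The $d_k$ numbers of that degree are within a factor $Ck^{2(\nu_0-\nu_1)}$ of each other. Hence $\delta_N\le Ck^{2(\nu_0-\nu_1)-1/2}$. ∎

**Lemma 2.** *Suppose Assumption 1 holds. Let $f=f_0+\theta$ be a density with $\|\theta\|_{\mathcal A}\le Q$, and put $\xi=\mathbb E_f\psi$. Then*

$$\mu:=\mathbb E_fT=(N-1)\langle S\xi,\xi\rangle/\sqrt2,\qquad\operatorname{Var}_fT\le C(1+\mu),$$

*with $C$ independent of $f$ and $t$. Along any sequence with $\delta_N\to0$, $\|\theta\|_2\to0$ and $\mu$ bounded, $T-\mu$ is asymptotically standard normal.*

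*Proof.* By the addition formula, for every $k\ge0$,

$$\|\theta\|_\infty\le(k+1)\|\theta\|_2+Q\Big(\sum_{l>k}d_la_l^2\Big)^{1/2}. \tag{12}$$

So $\|\theta\|_\infty$ is bounded, and it tends to zero with $\|\theta\|_2$. The covariance of $\psi$ is

$$\Sigma=I+\int\psi\psi^\top H\theta-\xi\xi^\top,$$

so $\|\Sigma-I\|_{\rm op}\le C\|\theta\|_\infty$. Also $|\psi|^2\le Cm^2$, because $\sum_ju_j(y)^2=\sup\{u(y)^2:u\in V_m,\ J(u)=1\}$.

Put $k_N(x,y)=\langle S(\psi(x)-\xi),\psi(y)-\xi\rangle$. Hoeffding's decomposition is

$$T=\mu+\frac{\sqrt2(N-1)}N\sum_i\langle S\xi,\psi(Y_i)-\xi\rangle+\frac1{\sqrt2N}\sum_{i\ne j}k_N(Y_i,Y_j).$$

The linear term has variance at most $CN|S\xi|^2\le C\delta_N\mu$. The last term has variance at most $\mathbb Ek_N^2=\operatorname{tr}(S\Sigma)^2\le C$. This proves the variance bound.

Along the stated sequences, the linear term tends to zero in probability. Moreover $\mathbb Ek_N^2\to1$, $\mathbb E(k_N^{(2)})^2=\operatorname{tr}(S\Sigma)^4\le C\delta_N^2$ and $\mathbb Ek_N^4\le Cm^8=o(N)$. Hall's theorem applies. ∎

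Let $\beta_K$ be the value of $\beta$ for the restriction of $L$ to $V_K$. The next proof combines two classical ideas. One is Szegő's factorisation of Toeplitz operators (Grenander and Szegő, 1958). The other is the reduction of high-degree harmonics to great circles (Weinstein, 1977; Guillemin, 1978). Related determinant asymptotics on the sphere are due to Okikiolu (1996).

**Lemma 3.** *Under Assumption 2 with $s\ge1$, $\beta_K\sim\kappa v_K$ as $K\to\infty$.*

*Proof.* We complexify all spaces. Let $G_K$ be the inverse on $V_K$ of $\Pi_Kg^{-1}\Pi_K$. Then $\|G_K\|_{\rm op}\le\max g$. The eigenvalues of $L$ relative to $J$ on $V_K$ are those of $G_KH^{-2}$, so $\beta_K=\|H^{-1}G_KH^{-1}\|_{\rm HS}$.

*Step 1: reduction to a great circle.* Fix $w$ and write

$$x=\sqrt{1-\tau^2}\,(w_1\operatorname{Re}\zeta+w_2\operatorname{Im}\zeta)+\tau w_3 .$$

Under the uniform law, $\tau\in[-1,1]$ and $\zeta\in\mathbb T$ are independent and uniform. Consider the unit vector of $\mathcal E_k$

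$$e_k(x)=c_k\big(x\cdot(w_1-iw_2)\big)^k=c_k(1-\tau^2)^{k/2}\zeta^{-k},\qquad c_k>0 .$$

The measure $|e_k|^2dx$ concentrates at $\tau=0$. Hence $\|\sqrt{1-\tau^2}\,e_k-e_k\|_2\to0$ and $c_{k+1}/c_k\to1$. It follows that $\|e_{K-j}-\zeta^je_K\|_2\to0$ for each fixed $j\in\mathbb Z$.

For $u=\sum_{j\in\mathbb Z}\hat u_j\zeta^j\in L^2(\mathbb T)$, put $I_Ku=\sum_{j<K}\hat u_je_{K-j}$. Both $I_K$ and $u\mapsto ue_K$ are contractions, so by density $\|I_Ku-ue_K\|_2\to0$. By continuity of $1/g$ and concentration, $\|(g^{-1}-g_w^{-1})ue_K\|_2\to0$.

Let $P_+$ project onto the Hardy space $\mathcal H^2$ spanned by the $\zeta^j$, $j\ge0$. Since $\Pi_KI_K=I_KP_+$, we obtain for fixed $u$

$$\Pi_Kg^{-1}I_Ku=I_KP_+(u/g_w)+o(1)\quad\text{in }L^2(\mathbb S^2). \tag{13}$$

*Step 2: inversion.* Let $F$ be an outer function with $|F|^2=g_w$. Both $F$ and $1/F$ are bounded and analytic in the disc. On $\mathcal H^2$ put $G^w=FP_+\bar F$. Multiplication by $1/\bar F$ preserves the orthogonal complement of $\mathcal H^2$, so

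$$P_+(G^wu/g_w)=P_+\bar F^{-1}P_+\bar Fu=u .$$

Apply (13) to $G^wu$, and then apply $G_K$. This gives $G_KI_Ku=I_KG^wu+o(1)$ for $u\in\mathcal H^2$.

Put $\varrho=e^{-\omega}<1$. Then $\sigma_K/\sigma_{K-j}\to\varrho^j$ for fixed $j\ge0$, and $\sigma_K/\sigma_{K-j}\le Ce^{-cj}$ for $0\le j<K$. Thus $\sigma_KH^{-1}$ is uniformly bounded on $V_K$, and $\sigma_KH^{-1}I_Ku=I_KP_\omega u+o(1)$ for $u\in\mathcal H^2$. Since $e_{K-j}=I_K\zeta^j$,

$$\|\sigma_KH^{-1}G_Ke_{K-j}\|_2\to\|P_\omega G^w\zeta^j\|_2 .$$

*Step 3: averaging.* By Schur's lemma, $\|XE_k\|_{\rm HS}^2=d_k\int\|Xe_k\|_2^2\,dw$ for every operator $X$. Dominated convergence in $(j,w)$ gives

$$\frac{\beta_K^2}{d_K\sigma_K^{-4}}=\sum_{j=0}^{K-1}\frac{d_{K-j}\,\sigma_K^2}{d_K\,\sigma_{K-j}^2}\int\|\sigma_KH^{-1}G_Ke_{K-j}\|_2^2\,dw\longrightarrow\int\|P_\omega G^wP_\omega\|_{\rm HS}^2\,dw .$$

Likewise, $v_K^2/(d_K\sigma_K^{-4})\to(1-\varrho^4)^{-1}$.

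Since $G^wu=\sum_{j\ge0}\langle u,F\zeta^j\rangle F\zeta^j$, the operator $P_\omega G^wP_\omega$ has kernel

$$\frac{F(\varrho\zeta)\overline{F(\varrho\zeta')}}{1-\varrho^2\zeta\overline{\zeta'}} .$$

Now $|F(\varrho\zeta)|^2=\exp(P_\omega\log g_w)(\zeta)$, and $(1-\varrho^4)/|1-\varrho^2\zeta\overline{\zeta'}|^2$ is the kernel of $P_{2\omega}=P_\omega^2$. Hence

$$(1-\varrho^4)\|P_\omega G^wP_\omega\|_{\rm HS}^2=\|P_\omega\exp(P_\omega\log g_w)\|_2^2 .$$

Integrating over $w$ gives the claim. ∎

**Lemma 4.** *Suppose Assumption 2 holds, $K\le m$ and $M\ge1$. If a form $D$ on $V_m$ satisfies*

$$D(u)\le L(u_{\le K})-M\sigma_K^{-2}\|u_{>K}\|_2^2,$$

*then $\beta(D)\le(1+CM^{-1/2})\beta_K$, with $C$ independent of $K,m,M$.*

*Proof.* We have $L(u_{\le K})\le C\sigma_K^{-2}\|u_{\le K}\|_2^2$. So $D(u)>0$ implies $\|u_{>K}\|_2\le CM^{-1/2}\|u_{\le K}\|_2$, and hence $J(u_{\le K})\le(1+CM^{-1/2})J(u)$.

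Suppose the $j$-th largest eigenvalue of $D$ is $\mu_j>0$. Then $D\ge\mu_jJ$ on a subspace of dimension $j$. The map $\Pi_K$ is injective on this subspace, and $L\ge\mu_j(1+CM^{-1/2})^{-1}J$ on its image. By the Courant–Fischer formula, $\mu_j$ is at most $1+CM^{-1/2}$ times the $j$-th eigenvalue of $L$ on $V_K$. Square and sum over $j$. ∎

**Lemma 5.** *Suppose Assumption 2 holds with $s\ne1$, and fix $\gamma>0$. As $\lambda\to0$, uniformly over $m$ with $a_m^2\le\lambda$,*

$$\beta(D_{(1+\gamma)\lambda})\le(\kappa+o(1))\,v(\lambda),\qquad\beta(D_\lambda)\ge(\kappa-o(1))\,v((1+\gamma)\lambda).$$

*Proof. Suppose $s>1$.* Let $K<m$ be the largest integer with $(1+\gamma/2)\lambda\le a_K^2$. Put $c=\gamma/(2+\gamma)$ and $y=1-\lambda a_K^{-2}\in[c,1]$. For $k>K$ we have $1-(1+\gamma)\lambda a_k^{-2}\le-c$. Thus

$$D_{(1+\gamma)\lambda}(u)\le L(u_{\le K-1})+y\{L(u_{\le K})-cL(u_{>K})\}.$$

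By Lemma 1(b), the first form on the right has $\beta\le Cv_{K-1}=o(v_K)$. Lemma 4 applies to the form in braces, with $M=c\inf_{k>K}\sigma_K^2/\sigma_k^2\to\infty$. By Lemma 3,

$$\beta(D_{(1+\gamma)\lambda})\le(\kappa+o(1))\,yv_K\le(\kappa+o(1))\,v(\lambda).$$

For the second inequality, $D_\lambda\ge yL$ on $V_K$, so $\beta(D_\lambda)\ge y\beta_K\sim\kappa yv_K$. On the other hand, $v((1+\gamma)\lambda)\le yv_K+v_{K-1}\sim yv_K$.

*Suppose $s<1$.* By monotonicity, it suffices to show $\beta(D_\lambda)\sim\|g\|_2v(\lambda)$. Let $\Delta=\sum y_kE_k$ be a finite sum with $y_k\ge0$, and let $\varphi$ be bounded and real. From $2y_ky_l\le y_k^2+y_l^2$ and (2),

$$\|\Delta^{1/2}\varphi\Delta^{1/2}\|_{\rm HS}^2=\sum_{k,l}y_ky_l\|E_k\varphi E_l\|_{\rm HS}^2\le\|\varphi\|_2^2\sum_kd_ky_k^2. \tag{14}$$

Take $y_k=\sigma_k^{-2}(1-\lambda a_k^{-2})_+$ for $k\ge1$, and let $G_m$ be the inverse of $\Pi_mg^{-1}\Pi_m$ on $V_m$. For $u\in V_m$,

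$$\langle G_mu,u\rangle=\sup_{u'\in V_m}\{2\langle u,u'\rangle-J(u')\}\le\int gu^2 .$$

Since $D_\lambda(u)\le\langle\Delta u,u\rangle$, (14) gives the upper bound

$$\beta(D_\lambda)\le\|\Delta^{1/2}G_m\Delta^{1/2}\|_{\rm HS}\le\|\Delta^{1/2}g\Delta^{1/2}\|_{\rm HS}\le\|g\|_2\,v(\lambda).$$

For the lower bound, fix a nonzero real spherical polynomial $\varphi$ of degree $n$. Then $\varphi\mathcal E_k\subset\bigoplus_{|l-k|\le n}\mathcal E_l$. Put $y_k'=\min_{|l-k|\le n}y_l$ for $k>n$, and $y_k'=0$ otherwise. The functions $(y_k')^{1/2}\varphi\phi_{kl}$ belong to $V_m$. Let $\Gamma$ be the sum of $\xi\xi^\top$ over their coordinate vectors $\xi$. By (2),

$$\operatorname{tr}(D_\lambda\Gamma)\ge\|\varphi\|_2^2\sum_kd_k(y_k')^2 .$$

The matrix $\Gamma$ has the same Hilbert–Schmidt norm as the $J$-Gram matrix of these functions. So by (14),

$$\|\Gamma\|_{\rm HS}^2\le\|\varphi^2/g\|_2^2\sum_kd_k(y_k')^2 .$$

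Because $\sigma_{k+1}/\sigma_k\to1$ and $1-\lambda a_k^{-2}$ decreases in $k$, we have $d_k(y_k')^2\ge(1-o(1))d_{k+n}y_{k+n}^2$ as $k\to\infty$, uniformly in $\lambda$. Also $v(\lambda)\to\infty$, while each of its terms stays bounded. Hence $\sum_kd_k(y_k')^2\ge(1-o(1))v(\lambda)^2$, and Lemma 1(a) gives

$$\liminf_{\lambda\to0}\frac{\beta(D_\lambda)}{v(\lambda)}\ge\frac{\|\varphi\|_2^2}{\|\varphi^2/g\|_2}.$$

Let $\varphi\to g$ uniformly. The right side tends to $\|g\|_2$. ∎

## References

Busemann, H. (1953). Volume in terms of concurrent cross-sections. *Pacific J. Math.*, 3:1–12.

Comminges, L. and Dalalyan, A. S. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electron. J. Stat.*, 7:146–190.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35:667–679.

Ermakov, M. S. (2004). Minimax detection of a signal in the heteroscedastic Gaussian white noise. *Zap. Nauchn. Sem. POMI*, 320.

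Gardner, R. J. (2007). The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. *Adv. Math.*, 216:358–386.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Guillemin, V. (1978). Some spectral results for the Laplace operator with potential on the $n$-sphere. *Adv. Math.*, 27:273–286.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, 14:1–16.

Ingster, Yu. I., Sapatinas, T., and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40:1524–1549.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 4:369–405.

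Kim, P. T., Koo, J.-Y., and Pham Ngoc, T. M. (2016). Supersmooth testing on the sphere over analytic classes. *J. Nonparametr. Stat.*, 28(1). Cited from version hal-01082263v3.

Lacour, C. and Pham Ngoc, T. M. (2014). Goodness-of-fit test for noisy directional data. *Bernoulli*, 20:2131–2168.

Laurent, B., Loubes, J.-M., and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6:91–122.

Okikiolu, K. (1996). The analogue of the strong Szegő limit theorem on the 2- and 3-dimensional spheres. *J. Amer. Math. Soc.*, 9:345–372.

Schluttenhofer, S. and Johannes, J. (2020a). Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714.

Schluttenhofer, S. and Johannes, J. (2020b). Adaptive minimax testing for circular convolution. arXiv:2007.06388.

Weinstein, A. (1977). Asymptotics of eigenvalue clusters for the Laplacian plus a potential. *Duke Math. J.*, 44:883–892.

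Weissler, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 37:218–234.
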